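\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Progress Functions or a Non-Oscillating Counterexample:\\
Deciding the Decomposition Step of Reachability Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a differential equation with a semialgebraic, possibly discontinuous, right-hand side on a semialgebraic set $S\subseteq\R^n$.
We prove that either $S$ traps a non-oscillating solution, or $S$ splits into finitely many semialgebraic regions, each with a progress function built from at most $n-1$ Darboux inequalities.
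The number $n-1$ is optimal.
For rational data the alternative is decidable, and the regions and functions can be computed.
This gives a complete and automatic method for proving that all solutions leave $S$ in two cases: switched cascades of any dimension, and planar systems without rest points on a simply connected open set.
The proof relies on the model theory of Hardy fields due to Aschenbrenner, van den Dries and van der Hoeven.
\end{abstract}

\section{Introduction}

A station keeping maneuver asks a vehicle to reach a neighborhood of its station and to stay there.
Staying is proved with an invariant.
Reaching is proved with a \emph{progress function}, which is bounded below and decreases at a definite rate.
A single such function is seldom at hand.
To verify a switched control law for a Dubins vehicle, Martin, Ghorbal, Goubault and Putot~\cite{MGGP} cut the phase space into regions by hand, supplied a progress function for each, and checked the order in which the regions are visited.
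They had to assume that solutions do not blow up.
They asked whether such a decomposition can be inferred automatically, and what a designer can learn when a proof by merely sufficient conditions fails.

Our goal is to answer both questions for the step that produces the regions and their progress functions, for all semialgebraic systems in all dimensions.
This step has one obvious obstruction: a solution that avoids the target and does not oscillate, for it ends up in a single region of any decomposition.
We show that there is no other obstruction (Theorem~\ref{thm:alt}).
The progress functions can always be given a normal form, which we call a \emph{Darboux ladder}.
It is checked by real arithmetic and also rules out blow-up.
For rational data one can decide whether the step succeeds, with no template or degree bound given in advance (Theorem~\ref{thm:dec}).
If it fails, some solution really does avoid the target.

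A solution could still cycle forever among the regions, and in general this is undecidable.
It cannot happen for switched cascades, nor for planar systems without rest points on a simply connected open set, a class that contains the case study of~\cite{MGGP}.
For these two classes with rational data, whenever all solutions leave the set, a proof can be generated automatically (Theorems~\ref{thm:cascade} and~\ref{thm:planar}).
Our main external tool is the theory of $H$-closed fields and maximal Hardy fields~\cite{ADH,ADH2}.

\section{The Station Keeping Problem}
\label{sec:problem}

A Dubins vehicle with distance $d$ to its station, bearing $\varphi$ and turn rate $u$ obeys $\dot d=-\cos\varphi$ and $\dot\varphi=\sin(\varphi)/d+u$.
In the coordinates $(X,Y)=(d\cos\varphi,d\sin\varphi)$ this reads
\begin{equation}
\label{eq:dubins}
\dot X=-1-uY,\qquad \dot Y=uX .
\end{equation}
The law of Jaulin~\cite{Jaulin}, verified in~\cite{MGGP}, sets $u=1$ if $\cos\varphi\le\sqrt2/2$ and $u=-\sin\varphi$ otherwise.
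Its target is the disc $X^2+Y^2+2Y\le0$.
The closed loop is semialgebraic but not continuous, and we work in that generality.

Let $S\subseteq\R^n$, $n\ge1$, be a semialgebraic set and $f:S\to\R^n$ a semialgebraic map.
One should think of $S$ as the complement of the target, or as the part of it that lies in a known invariant.
A \emph{solution} is a locally absolutely continuous map $x:[0,T)\to S$, with $0<T\le\infty$, such that $\dot x=f(x)$ almost everywhere.
A sliding mode is modelled by letting $f$ be the sliding vector on the switching surface.
We write $\|\cdot\|$ for the sum of the absolute values of the coordinates, and we set
\[
w:=1+\|f\| .
\]

\begin{definition}
A solution is \emph{complete} if $\int_0^T w(x(t))\,dt=\infty$, that is, if its duration or its length is infinite.
A set \emph{traps} a solution if that solution is complete and takes all its values in the set.
A solution is \emph{non-oscillating} if every real polynomial has eventually constant sign along it as $t\to T$.
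\end{definition}

A solution that is not complete has a limit at a finite time.
If $f$ is defined on all of $\R^n$ and a solution starts at every point, as for a polynomial field, it can then be continued.
In that case, $S$ traps no solution exactly when every maximal solution reaches $\R^n\setminus S$.
No global existence assumption is involved.

\begin{definition}
A \emph{decomposition} of $S$ is a partition into finitely many semialgebraic sets, called \emph{regions}.
It is a \emph{chain} if the regions are numbered so that the number never increases along a solution.
\end{definition}

In a chain, each region is a staging set in the sense of Sogokon and Jackson~\cite{SJ}: it can only be left for the target or for a region with a smaller number.
We call $f$ \emph{piecewise rational} if it is given by rational functions on each region of some decomposition.
We speak of \emph{rational data} when $S$ and the graph of $f$ are given by formulas with rational coefficients.
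Standard facts on semialgebraic sets are taken from~\cite{BCR,vdD}.

\section{Generating Progress Functions}
\label{sec:ladders}

For a $C^1$ function $v$, let $\dot v=\langle\nabla v,f\rangle$ denote the Lie derivative.
The rule (SP) of~\cite{SJ} asks for $p\ge0$ with $\dot p\le-\epsilon$ on a region.
We ask for $\dot p\le-w$, which bounds the length of a solution as well as its duration.

\paragraph{Darboux inequalities with exact cofactors}
A Darboux polynomial satisfies $\dot v=cv$ for some cofactor $c$.
We relax this to an inequality, and we require the cofactor to be the derivative of a function whose growth has already been bounded.

\begin{definition}[Darboux Ladder]
\label{def:ladder}
A \emph{ladder of height $\ell\ge0$} on a semialgebraic set $A\subseteq S$ is a sequence $v_0,\dots,v_\ell$ of semialgebraic $C^1$ functions, defined on an open neighborhood of $A$, such that on $A$
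\begin{equation}
\label{eq:ladder}
v_0\le0,\qquad\quad v_i>0\ \text{ and }\ \dot v_i\le \dot v_{i-1}\,v_i\quad(1\le i\le\ell),\qquad\quad \dot v_\ell\ge w .
\end{equation}
The ladder is \emph{rational} if the $v_i$ are rational functions.
\end{definition}

These conditions are formulas of real arithmetic.
A ladder of height $0$ is a semialgebraic progress function $-v_0$.
A higher ladder encodes a transcendental one.

\begin{lemma}
\label{lem:sound}
Given a ladder on $A$, put $p_0=-v_0$ and $p_i=v_i\,(e^{p_{i-1}}-1)$.
Then $p_\ell\ge0$ and $\dot p_\ell\le-w$ on $A$.
Every solution in $A$ satisfies $\int_0^Tw\,dt\le p_\ell(x(0))$, so $A$ traps no solution.
\end{lemma}
\begin{proof}
We show by induction that $p_i\ge0$ and $\dot p_i\le-\dot v_i$.
The first inequality is clear, and
\[
\dot p_i=\dot v_i\,(e^{p_{i-1}}-1)+v_i\,e^{p_{i-1}}\dot p_{i-1}
\le-\dot v_i+e^{p_{i-1}}(\dot v_i-\dot v_{i-1}v_i)\le-\dot v_i .
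\]
Now integrate $\dot p_\ell\le-w$ along the solution.
\end{proof}

One might hope to avoid the exponentials by cutting $S$ more finely.
This is not possible.
We write $\exp_j$ for the $j$-fold iterate of $\exp$.

\begin{proposition}
\label{prop:lower}
Let $n\ge2$, $S=(1,\infty)^n$, and
\[
\dot x_1=1,\qquad \dot x_j=\frac1{x_1\cdots x_{j-1}}\quad(1<j<n),\qquad \dot x_n=-\frac1{x_1\cdots x_{n-1}} .
\]
Then $S$ carries a ladder of height $n-1$, and every decomposition of $S$ has a region that carries no ladder of smaller height.
\end{proposition}
\begin{proof}
Since $w\le n+1$, the sequence $-x_n,\,x_{n-1},\dots,x_2,\,(n+1)x_1$ is a ladder.

Let $W_N$ be the set where $x_n>N$ and $x_j>x_{j+1}^N$ for all $j<n$.
For large $N$, a given nonzero polynomial has on $W_N$ the sign of its lexicographically leading term.
So any decomposition has a region $A$ that contains some $W_N$.
For $s>N$, start a solution at the point with $x_n=s$ and $x_j=x_{j+1}^{N+1}$.
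Each function $\log x_j-N\log x_{j+1}$ increases along solutions in $W_N$, so this solution stays in $W_N$ until $x_n=N$.
Let $\delta_j$ be the absolute change of $x_j$ up to then.
We have $\delta_n=s-N$ and $\delta_j=x_j(0)(e^{\delta_{j+1}}-1)$.
The elapsed time is therefore $\delta_1\ge\exp_{n-1}(s/2)$ for large $s$.

Suppose that $A$ carries a ladder of height at most $n-2$.
The values $v_i(x(0))$ are semialgebraic in $s$, hence polynomially bounded.
Lemma~\ref{lem:sound} gives $\delta_1\le\exp_{n-2}(s^M)$ for some $M$ and all large $s$, a contradiction.
\end{proof}

\begin{remark}
The same phenomenon occurs for the Dubins vehicle.
Take the law $u=(\sin^2\varphi-\sin\varphi)/d$ on the set where $d>2$ and $\pi<\varphi<5\pi/4$, and put $c=X/Y>1$.
Then $\dot c=-1/d$, $1/\sqrt2<\dot d<1$ and $w\le4$, so $(-c,6d)$ is a ladder.
Any decomposition has a region containing a set $\{c>N,\ d>c^N\}$.
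The solution from $(c,d)=(s,s^{N+1})$ stays there for a time at least $e^{(s-N)/\sqrt2}-1$.
So no decomposition allows a proof by (SP) with semialgebraic progress functions.
\end{remark}

\section{Completeness Analysis}
\label{sec:complete}

We now show that a non-oscillating trapped solution exists whenever a decomposition with ladders does not.
A compactness argument turns the failure into an ordered differential field that has no ladder.
We find in this field a ring of elements that behave like bounded functions of time.
Known results then realize the differential equation by actual functions.

\subsection{Results on Hardy Fields}

Let $K$ be an ordered field with a derivation $v\mapsto v'$, and write $g^\dagger=g'/g$ for $g\ne0$.
A convex subring $\cO$ of $K$ is a valuation ring.
We write $a\prec b$ if $c|a|<|b|$ for all $c\in\cO$, and $g>\cO$ if $g$ exceeds every element of $\cO$.
The pair $(K,\cO)$ is a \emph{pre-$H$-field}~\cite[Section 10.5]{ADH} if
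\begin{equation}
\label{eq:preH}
g'>0\quad\text{and}\quad v'\prec g^\dagger\qquad\text{for all } g>\cO\text{ and } v\in\cO .
\end{equation}
Its derivation is \emph{small} if $v\prec1$ implies $v'\prec1$.
The \emph{$H$-closed fields} are certain real closed pre-$H$-fields, whose definition we do not need.
A \emph{Hardy field} is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation.
Each of its elements has eventually constant sign, which orders the field.
We use three results of Aschenbrenner, van den Dries and van der Hoeven.

\begin{enumerate}
\item[(H1)] Every pre-$H$-field extends, as an ordered valued differential field, to an $H$-closed field~\cite[Sections 10.5 and 14.5]{ADH}.
\item[(H2)] The first-order theory $T_H$ of $H$-closed fields with small derivation is complete and decidable~\cite[16.6.3]{ADH}.
It has a model whose constants are the real algebraic numbers~\cite[Sections 16.4 and 16.6]{ADH}.
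In every model, a definable set of tuples of constants is semialgebraic over the field of constants~\cite[16.0.2(ii)]{ADH}.
\item[(H3)] Every maximal Hardy field is a model of $T_H$ with field of constants $\R$~\cite{ADH2}.
\end{enumerate}

Let $\psi(a)$ be a formula without parameters whose free variables range over the constants.
In the model with algebraic constants, it is equivalent to a Boolean combination of polynomial inequalities over $\mathbb{Q}$.
By completeness the equivalence holds in every model, and by decidability it can be found by enumeration.
Hence:
\begin{enumerate}
\item[(H4)] From $\psi(a)$ one can compute a quantifier-free formula of ordered rings that is equivalent to it, for constant $a$, in all models of $T_H$.
\end{enumerate}
We fix a maximal Hardy field $H$ and a real closed subfield $k\subseteq\R$ over which $S$ and $f$ are defined.

\subsection{Ladders in an Ordered Differential Field}

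In this subsection $K$ is an ordered field of transcendence degree at most $n$ over $k$, with a derivation that vanishes on $k$.
No compatibility between the order and the derivation is assumed.
A \emph{ladder for} $a\in K$ is a sequence in $K$ that satisfies~\eqref{eq:ladder}, with $v_i'$ in place of $\dot v_i$ and $a$ in place of $w$.
Put $J_{-1}=\{a\in K:a\le0\}$ and, for $i\ge0$,
\begin{align*}
\cO_i&=\{v\in K:\ |v|\le g\text{ for some }g>0\text{ with }g^\dagger\in J_{i-1}\},\\
J_i&=\{a\in K:\ a\le v'\text{ for some }v\in\cO_i\}.
\end{align*}
Informally, $\cO_i$ holds the quantities shown to be bounded in $i$ steps, and $J_i$ holds those whose integral is then bounded above.
By induction, each $J_i$ contains $0$, is downward closed and is closed under addition, and each $\cO_i$ is a convex subring containing $k$.
For the ring property, use $(gh)^\dagger=g^\dagger+h^\dagger$ and $g+h\le2\max(g,h)$.
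Both sequences increase, and they are constant from the first index $i$ with $\cO_{i+1}=\cO_i$.

\begin{lemma}
\label{lem:extract}
Every positive $a\in J_i$ has a ladder of height at most $i$.
\end{lemma}
\begin{proof}
We use induction on $i\ge0$.
Let $a\le v'$ with $v\in\cO_i$.
If $v\in\cO_0$, choose $g\ge|v|$ with $g'\le0$.
Then $v_0=v-g$ is a ladder of height $0$ for $a$.

Suppose that $v\notin\cO_0$, so that $i\ge1$.
Every positive element outside $\cO_0$ has a positive derivative.
Thus $|v|'>0$, and since $v'>0$ we get $v>0$.
Choose $g\ge v$ with $g^\dagger\in J_{i-1}$.
The element $g^2/v\ge v$ also lies outside $\cO_0$, so $(g^2/v)^\dagger>0$.
This gives $0<v^\dagger<2g^\dagger$, and so $v^\dagger\in J_{i-1}$.
By induction $v^\dagger$ has a ladder of height at most $i-1$.
Appending $v$ to it gives a ladder for $a$.
\end{proof}

\begin{lemma}
\label{lem:stable}
$\cO_n=\cO_{n-1}$.
\end{lemma}
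\begin{proof}
Let $R_0\subsetneq\dots\subsetneq R_r$ be convex subrings containing $k$, and choose positive elements $y_j\in R_j\setminus R_{j-1}$.
Of two distinct monomials in $y_1,\dots,y_r$, one exceeds every $k$-multiple of the other.
So the $y_j$ are algebraically independent over $k$, and $r\le n$.
If $\cO_0$ is larger than the convex hull of $k$, two consecutive rings among $\cO_0,\dots,\cO_n$ must therefore be equal, and we are done.

Otherwise every element of $\cO_0$ is bounded by an integer.
We show that $\cO_1=\cO_0$ in this case.
Let $g>0$ and $g^\dagger\le v'$, where $|v|\le N\in\mathbb{N}$.
If $v'\le0$, then $g\in\cO_0$.
If $v'>0$, the element $h=g\,(N+1-v)^{2N+1}$ satisfies $h\ge g$ and
\[
h^\dagger=g^\dagger-\frac{2N+1}{N+1-v}\,v'\le g^\dagger-v'\le0 ,
\]
so again $g\in\cO_0$.
\end{proof}

\begin{lemma}
\label{lem:preH}
Suppose that $1$ has no ladder of height at most $n-1$, and let $\cO=\cO_{n-1}$.
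Then $(K,\cO)$ is a pre-$H$-field, and $v'\prec1$ for all $v\in\cO$.
\end{lemma}
\begin{proof}
Let $J=J_{n-1}$.
We claim that $cv'\in J$ for all $c,v\in\cO$.
Changing both signs if needed, assume $v\ge0$.
Put $z=1/(1+v)$ and $b=-c(1+v)^2$.
Both lie in $\cO$, and $0<z\le1$.
Then
\[
cv'=bz'=(bz)'-b'z\le(bz)'+|b'|=(bz\pm b)'
\]
for a suitable sign, which proves the claim.

By Lemma~\ref{lem:extract}, $1\notin J$.
If $g>\cO$, then $g\notin\cO_n$ by Lemma~\ref{lem:stable}, so $g^\dagger\notin J$.
As $J$ is downward closed, the claim gives $c|v'|<1$ and $c|v'|<g^\dagger$ for all $c,v\in\cO$.
The case $c=0$ gives $g'>0$.
\end{proof}

An extension supplied by (H1) need not have small derivation.
We force this by adjoining, if necessary, an element that plays the role of $e^t$.

\begin{lemma}
\label{lem:small}
A pre-$H$-field $(K,\cO)$ with $v'\prec1$ for all $v\in\cO$ extends to a model of $T_H$.
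\end{lemma}
\begin{proof}
If some $g>\cO$ has $g^\dagger\in\cO$, then every $H$-closed extension has small derivation by~\eqref{eq:preH}, and (H1) applies.
So assume that $g^\dagger>\cO$ for all $g>\cO$.
It suffices to construct a pre-$H$-field extension to which the first case applies.

Adjoin a transcendental $s$ with $s'=s$.
Extend the valuation lexicographically: for $a\in K^\times$ and $j\in\mathbb{Z}$, let $as^j\prec1$ if $a\prec1$, or if $a$ is a unit of $\cO$ and $j<0$.
Every nonzero Laurent polynomial in $s$ then has a unique dominant term, and we give it the sign of the coefficient of that term.
This makes $K(s)$ an ordered extension of $K$ with a convex valuation ring $\widetilde\cO$, where $\widetilde\cO\cap K=\cO$ and $s>\widetilde\cO$.

A term $as^j\in\widetilde\cO$ has derivative $(a'+ja)s^j\prec1$.
Indeed, if $a\prec1$ or $j=0$, then $a'+ja\prec1$.
In the remaining case, $a'+ja\in\cO$ and $j<0$.
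Any $v\in\widetilde\cO$ is a quotient $P/Q$ of sums of such terms, where $Q$ has dominant term $1$.
Hence $v'\prec1$.

Any $g>\widetilde\cO$ has the form $as^jz$ with $z$ a unit of $\widetilde\cO$, where either $a>\cO$, or $a$ is a positive unit of $\cO$ and $j\ge1$.
We have $g^\dagger=a^\dagger+j+z^\dagger$ and $z^\dagger\prec1$.
In the first case $a^\dagger>\cO$, and in the second $a^\dagger\prec1$.
In both cases $g^\dagger>1/2$.
So~\eqref{eq:preH} holds in $K(s)$, and $s^\dagger=1\in\widetilde\cO$.
\end{proof}

\subsection{From Fields to Regions}

Put $F=f/w$.
We say that $y$ \emph{solves} $y'=F(y)$ in an ordered differential field containing $k$ if $(y,y')$ satisfies a quantifier-free formula over $k$ that defines the graph of $F:S\to\R^n$.
This includes the condition $y\in S$.

\begin{lemma}
\label{lem:realize}
If $y'=F(y)$ has a solution in $H^n$, then $S$ traps a non-oscillating $C^1$ solution of $\dot x=f(x)$.
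\end{lemma}
\begin{proof}
Signs in $H$ are eventual signs.
So, on some interval $[\tau_0,\infty)$, a representative of $y$ is a $C^1$ curve in $S$ with $y'(\tau)=F(y(\tau))$.
Since $H$ is real closed and contains $\R$, the germ of $w(y(\tau))$ lies in $H$, and we may assume that this function is continuous.
Change time by $dt=d\tau/w(y(\tau))$.
The result solves $\dot x=f(x)$ and has $\int w\,dt=\int d\tau=\infty$.
It is non-oscillating because every real polynomial in $y$ lies in $H$.
\end{proof}

\begin{proposition}
\label{prop:main}
If $y'=F(y)$ has no solution in $H^n$, then $S$ has a decomposition whose regions carry ladders of height at most $n-1$, all defined over $k$.
If $f$ is piecewise rational, the ladders can be chosen rational.
\end{proposition}
\begin{proof}
In this proof all sets and functions are semialgebraic over $k$, and Lie derivatives are taken along $F$.
This leaves~\eqref{eq:ladder} unchanged, except that $w$ becomes $1$.
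We assume that the required decomposition does not exist, and we produce a solution in $H^n$.

\emph{The field.}
The subsets of $S$ that have such a decomposition form a proper ideal in the Boolean algebra of semialgebraic subsets of $S$.
So this algebra has an ultrafilter $\cU$, no member of which carries a ladder of the required kind.
Identify two functions if they agree on a member of $\cU$, and call the classes \emph{germs}.
The germs form an ordered field $K$.
It is the real closure of $k(\xi)$, where $\xi=(\xi_1,\dots,\xi_n)$ are the germs of the coordinates~\cite[Chapter 7]{BCR}.
Finitely many sign conditions hold in $K$ exactly when they hold pointwise on some member of $\cU$.

\emph{The derivation.}
Renumber so that $\xi_1,\dots,\xi_m$ is a transcendence basis of $K$ over $k$.
Call a subset of $\R^m$ \emph{large} if its preimage in $S$ under the projection belongs to $\cU$.
The zero set of a nonzero polynomial is not large, so the interior of a large set is large.
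Every element of $K$ is the germ of a function $h(x_1,\dots,x_m)$, and such a function is $C^1$ outside the zero set of a nonzero polynomial.
Thus every element has a \emph{standard representative}, namely a $C^1$ function on a large open set, which we regard as a function on an open cylinder in $\R^n$.
Two standard representatives of the same element agree on a large open set.
Sending the germ of $h$ to the germ of $\dot h=\sum_{i\le m}F_i\,\partial_ih$ therefore defines a derivation of $K$ that vanishes on $k$.

\emph{The equation.}
By construction $\xi_j'=F_j(\xi)$ for $j\le m$.
Let $j>m$.
The minimal polynomial of $\xi_j$ gives $q\in k[x_1,\dots,x_m,x_j]$ with $q(\xi)=0$ and $\partial_jq(\xi)\ne0$.
Differentiating $q(\xi)=0$ shows that the germ of $\dot q$ is $\partial_jq(\xi)\,(F_j(\xi)-\xi_j')$.
Suppose that this germ is nonzero, and let $r$ be a standard representative of its inverse.
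If $f$ is piecewise rational, then so is $F$, the inverse lies in $k(\xi)$, and we take a rational function for $r$ instead.
On a member of $\cU$, the function $v_0=qr$ satisfies $v_0=0$ and $\dot v_0=\dot qr+q\dot r=1$.
This is a ladder of height $0$, which is excluded.
Hence $\xi'=F(\xi)$.

\emph{The transfer.}
Through standard representatives, a ladder for $1$ in $K$ gives a ladder of the same height on a member of $\cU$.
In the piecewise rational case we replace $K$ by $k(\xi)$, which is closed under the derivation, and use rational representatives.
This is legitimate because, by $\xi'=F(\xi)$ and the chain rule, the germ of $\dot h$ is $h(\xi)'$ for every rational function $h$ defined at $\xi$.
In either case $1$ has no ladder of height at most $n-1$ in $K$.
By Lemmas~\ref{lem:preH} and~\ref{lem:small}, $K$ extends to a model of $T_H$, and $\xi$ solves $y'=F(y)$ there.
The existence of a solution is expressed by a formula whose parameters lie in $k$ and are therefore constants.
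By (H3) and (H4), this formula also holds in $H$.
\end{proof}

Together with Lemmas~\ref{lem:sound} and~\ref{lem:realize}, this gives the main result.

\begin{theorem}[Progress Functions or a Counterexample]
\label{thm:alt}
Let $S\subseteq\R^n$ and $f:S\to\R^n$ be semialgebraic.
The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ traps no non-oscillating solution.
\item[(ii)] $S$ has a decomposition none of whose regions traps a solution.
\item[(iii)] $S$ has a decomposition whose regions carry ladders of height at most $n-1$.
\end{enumerate}
If $f$ is piecewise rational, the ladders in (iii) can be chosen rational.
The bound $n-1$ is optimal.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound} shows that (iii) implies (ii).
A non-oscillating solution eventually stays in one region, and every tail of a complete solution is complete, so (ii) implies (i).
By Lemma~\ref{lem:realize}, (i) implies that $y'=F(y)$ has no solution in $H^n$.
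By Proposition~\ref{prop:main}, this implies (iii).
Optimality is Proposition~\ref{prop:lower}.
\end{proof}

Condition (ii) holds as soon as the regions have progress functions of any kind, however transcendental, with $p\ge0$ and $\dot p\le-w$.
So ladders are as strong as all such functions once decomposition is allowed.

A \emph{family} is a system $(S_a,f_a)$ that is jointly semialgebraic in the state and in a parameter $a\in\R^m$, such as a vector of controller gains.

\begin{theorem}[Deciding the Decomposition Step]
\label{thm:dec}
For rational data, the conditions of Theorem~\ref{thm:alt} are decidable.
When they hold, a decomposition and ladders as in (iii) can be computed.

For a family with rational data, the set $P$ of real parameters for which the conditions hold is semialgebraic and computable.
One can compute a single finite list of regions and ladders, semialgebraic in $(a,x)$, that specializes to a decomposition of $S_a$ with ladders for every $a\in P$.
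These ladders are rational if $f$ is piecewise rational in $(a,x)$.
\end{theorem}
\begin{proof}
By the previous proof, the conditions hold for $a$ exactly when $y'=F_a(y)$ has no solution in $H^n$.
So (H4) computes a description of $P$ over $\mathbb{Q}$.
For a single system this is the decision.
If the answer is positive, Proposition~\ref{prop:main} provides regions and ladders defined over the real algebraic numbers, and hence by formulas over $\mathbb{Q}$.
Whether given formulas define a decomposition with ladders is a sentence of real arithmetic.
We enumerate candidates and test each with Tarski's algorithm until one passes.

For a family, apply this to the system $\dot a=0$, $\dot x=f_a(x)$ on $\{(a,x):a\in P,\ x\in S_a\}$.
It has rational data and satisfies (i).
Its regions and ladders restrict to each fibre.
\end{proof}

\begin{remark}
\label{rk:degree}
Consider all polynomial fields of degree at most $\delta$ on all sets described by $s$ polynomials of degree at most $\delta$, with arbitrary real coefficients.
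They form finitely many families.
So whenever (i) holds, the number of regions, the heights, and the degrees of all polynomials involved can be bounded by a computable function of $n$, $\delta$ and $s$ alone.
A search through templates of that size is complete.
\end{remark}

\section{Reachability Analysis}
\label{sec:reach}

Once $S$ has a decomposition with ladders, a trapped solution must change regions infinitely often.
We exclude this first for cascades (Section~\ref{sec:cascade}) and then for a class of planar systems (Section~\ref{sec:planar}).

\subsection{The Cascade Case}
\label{sec:cascade}

A \emph{switched cascade} is a semialgebraic map $f:\R^n\to\R^n$ whose component $f_j$, including its switching conditions, depends only on $x_1,\dots,x_j$.
Triangular polynomial systems are the basic example.

\begin{lemma}
\label{lem:chain}
For a switched cascade, every decomposition of $\R^n$ is refined by a chain, which is computable for rational data.
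In particular, every solution is non-oscillating.
\end{lemma}
\begin{proof}
We use induction on $n$, the case of $\R^0$ being trivial.
Write $x=(y,x_n)$.
Refine the decomposition to a cylindrical one whose sections are restrictions of semialgebraic $C^1$ functions on open sets~\cite[Chapter 7]{vdD}.
For a section $\gamma$ over a base cell $B$, put $z=x_n-\gamma(y)$.
The function $\dot z$ is semialgebraic on $B\times\R$.
So there is a semialgebraic $\varepsilon:B\to(0,1]$ such that $\dot z$ has a constant sign $\sigma_+(y)$ for $0<z<\varepsilon(y)$, and a constant sign $\sigma_-(y)$ for $-\varepsilon(y)<z<0$.

The variables $y$ form a switched cascade of their own.
By induction it has a chain that refines the base cells, and on whose regions all the functions $\varepsilon$ are continuous and all the signs $\sigma_\pm$ are constant.
Cut the cylinder over each region $B'$ of this chain along the sections.

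The times at which a solution has $y(t)\in B'$ form an interval.
On each compact subinterval, $\varepsilon(y(t))$ has a positive lower bound.
Hence, while $y(t)\in B'$, the condition $z>0$ cannot turn false if $\sigma_+\ge0$, and it cannot turn true if $\sigma_+<0$.
The same reasoning applies to $z<0$.
So each of these conditions, for each section, has a preferred truth value that depends only on $B'$ and is never lost once acquired.
The truth values determine the cell over $B'$.
The number of conditions that lack their preferred value thus drops at every change of cell.
Order the cells first by the number of $B'$ and then by this count, breaking ties arbitrarily.
The result is a chain, and every step is effective.

For the last assertion, refine the decomposition given by the sign of a polynomial.
\end{proof}

\begin{theorem}[Completeness for Cascades]
\label{thm:cascade}
Let $f$ be a switched cascade on $\R^n$.
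A semialgebraic set $S$ traps no solution if and only if it has a chain whose regions carry ladders of height at most $n-1$.
For rational data this is decidable, and the chain and ladders can be computed.
The following are then decidable too:
\begin{enumerate}
\item[(a)] station keeping, that is, whether every complete solution eventually remains in a given semialgebraic set $G$;
\item[(b)] for polynomial $f$, whether all solutions exist for all positive times.
\end{enumerate}
In a family of switched cascades with rational data, each of these properties holds on a computable semialgebraic set of parameters.
\end{theorem}
\begin{proof}
All solutions are non-oscillating, so condition (i) of Theorem~\ref{thm:alt} says that $S$ traps no solution.
Refine the decomposition in (iii) by Lemma~\ref{lem:chain}, and restrict the ladders to the new regions.
Theorem~\ref{thm:dec} gives the effective statements.

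A non-oscillating solution ends up inside $G$ or outside $G$.
So (a) holds exactly when $\R^n\setminus G$ traps no solution.
For (b), append the equation $\dot x_{n+1}=-1$.
The set $\R^n\times(0,\infty)$ traps a solution exactly when $f$ has a solution of finite duration and infinite length.
For polynomial $f$, this is a blow-up.
\end{proof}

Ladders also give a bound on the time needed to reach the target, a point raised in~\cite[Remark 1]{MGGP}.

\begin{proposition}
Let $f$ be a continuous semialgebraic cascade, and let $S$ be a closed semialgebraic set that traps no solution.
There is an $N$ such that every solution in $S$ has duration and length at most $\exp_N(\|x(0)\|)$.
\end{proposition}
\begin{proof}
Take a decomposition with ladders.
Reading~\eqref{eq:ladder} from right to left shows that all $\dot v_i$ are positive.
Doubling every $v_i$ and then subtracting $1$ from $v_0$ therefore makes all the inequalities strict.
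By continuity, the ladders are now valid on open semialgebraic sets $U_j$ that cover $S$.
Let $C_j$ be the set of $x\in S$ for which $\min(1,\operatorname{dist}(x,\R^n\setminus U_i))$ is largest at $i=j$.
The sets $C_j\subseteq U_j$ are closed and semialgebraic, and they cover $S$.
A continuous semialgebraic function on a closed set is polynomially bounded~\cite[2.6.2]{BCR}.
By Lemma~\ref{lem:sound}, there is an $M$ such that any solution in $C_j$ starting at a point $x$ has duration and length at most $\exp_{n-1}((2+\|x\|)^M)$.

By Lemma~\ref{lem:chain}, $S$ has a chain each of whose regions lies in some $C_j$.
A solution passes through each region at most once.
Each passage obeys the bound above, which also bounds the norm at the start of the next passage.
Iterating once for each region proves the claim.
\end{proof}

\subsection{The Planar Case}
\label{sec:planar}

Let $S\subseteq\R^2$ be open.
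We say that $f$ is \emph{without rest points} if it is locally bounded and every point of $S$ has a neighborhood on which $\langle\lambda,f\rangle\ge1$ for some constant vector $\lambda$.
Where $f$ is continuous, this means $f\ne0$.
At a switching point, it means that $0$ is not a convex combination of the value and the limit values of $f$.
The condition is a sentence of real arithmetic.
The next lemma is a Poincar\'e--Bendixson argument adapted to discontinuous fields.

\begin{lemma}
\label{lem:planar}
If $S\subseteq\R^2$ is open and simply connected, and $f$ is without rest points, then every solution is non-oscillating.
\end{lemma}
\begin{proof}
By a theorem of Kamke (see~\cite{HR}), a smooth nowhere vanishing $1$-form $\omega$ on the plane has a positive integrating factor on every bounded disc.
As $S$ is diffeomorphic to the plane, we obtain the following.
\begin{itemize}
\item[$(*)$] If $\omega$ is a smooth nowhere vanishing $1$-form on $S$, there is no closed absolutely continuous curve along which $\omega$ is nonnegative almost everywhere and positive on a set of positive measure.
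\end{itemize}
A partition of unity gives a smooth $1$-form $\lambda$ on $S$ with $\lambda(f)\ge1$.
By $(*)$, every solution is injective.

Let $q$ be a nonzero polynomial.
After removing finitely many points, its zero set in $S$ is a disjoint union of finitely many open arcs with the following properties.
Each arc $E$ is a smooth graph over one of the axes, say $z:=x_2-\gamma(x_1)=0$.
It has a neighborhood $V=\{|z|<\varepsilon(x_1)\}\subseteq S$ that meets the zero set only in $E$.
The function $\dot z$ has constant sign on each of the two halves of $V\setminus E$.

Suppose that the sign of $q(x(t))$ is not eventually constant.
By injectivity, the solution eventually avoids the removed points.
After that it departs from the zero set infinitely often.
So it leaves some arc $E$ at a time $t_1$ and first returns to $E$ at a time $t_2>t_1$.
Changing the sign of $z$ if needed, assume that it leaves into $z>0$.
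Then $\dot z>0$ on that half of $V$.
The solution must therefore return through the other half, and so $\dot z>0$ there too.

Let $I\subseteq E$ be the compact subarc between $x(t_1)$ and $x(t_2)$.
Choose a smooth $\chi:S\to[0,1]$, with compact support in $V$, that equals $1$ exactly on $I$.
Put $\omega=(1-\chi)\lambda+\chi\,dz$.
Outside $E$ we have $\omega(f)\ge1-\chi>0$.
Since $f$ is locally bounded, passing to the limit shows that $\omega\ne0$ on $E\setminus I$.
On $I$ we have $\omega=dz\ne0$.
Now follow the solution from $t_1$ to $t_2$ and return along $I$.
The form $\omega$ is positive on the first part and zero on the second, which contradicts $(*)$.
\end{proof}

Theorems~\ref{thm:alt} and~\ref{thm:dec} now give the following.

\begin{theorem}[Completeness in the Plane]
\label{thm:planar}
Let $S\subseteq\R^2$ be semialgebraic, open and simply connected, and let $f$ be semialgebraic and without rest points on $S$.
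Then $S$ traps no solution if and only if it has a decomposition whose regions carry ladders of height at most $1$.
For rational data this is decidable, and the decomposition and ladders can be computed.
\end{theorem}

No analysis of the order of the regions is needed here.

\begin{remark}
For the vehicle~\eqref{eq:dubins} with a bounded semialgebraic law, rest points can only lie on the axis $X=0$, because $\dot d=-X/d$ whatever the control.
For Jaulin's law the only one with $d>0$ is $(0,-1)$, the center of the target disc.
The complement of that disc and of the ray $\varphi=0$ is open and simply connected.
This is the set on which the reachability analysis of~\cite{MGGP} takes place.
Theorem~\ref{thm:planar} thus applies to that case study, without a manual decomposition and without a global existence assumption.
\end{remark}

\begin{remark}
\label{rk:undec}
Some restriction on the dynamics is unavoidable in this section.
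Let $f$ be a homogeneous polynomial field of degree $\delta\ge1$, and let $S=\{\|x\|\ge1\}$.
If the origin is globally asymptotically stable, $f$ has a homogeneous rational Lyapunov function~\cite{AE}.
Its root $V$ of degree one satisfies $\dot V\le-\epsilon\|x\|^\delta$, so a negative multiple of $V$ is a ladder of height $0$ on all of $S$.
Conversely, suppose that $S$ traps no solution.
By compactness there are $\theta<1$ and $M$ such that every solution from the unit sphere reaches norm at most $\theta$ before exceeding norm $M$.
Homogeneity then gives global asymptotic stability.

Shevchenko, Liu and Liu have shown that global asymptotic stability of homogeneous polynomial fields with rational coefficients is undecidable~\cite{SLL}.
So the absence of trapped solutions is undecidable.
So is the existence of a chain with ladders, and so is the existence of a ladder on the undivided set $S$.
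It is the freedom to decompose that makes the search for progress functions decidable.
\end{remark}

\section{Related Work}

Staging sets and the rule (SP) are due to Sogokon and Jackson~\cite{SJ}.
Tan and Platzer~\cite{TP} derive this and many other liveness rules axiomatically, together with rules for global existence.
For polynomial fields, invariance of a semialgebraic set is decidable~\cite{LZZ} and has a complete axiomatization in which Darboux inequalities play a central role~\cite{PT}.
Completeness results are also known for robust reachability and safety problems~\cite{AP,PQ}.
On a compact set that traps no solution of a smooth field, a single smooth progress function exists by an argument of Duistermaat and H\"ormander~\cite[Section 6.4]{DH}.
Theorem~\ref{thm:alt} assumes neither compactness, nor robustness, nor continuity.
The bound in Remark~\ref{rk:degree} contrasts with polynomial Lyapunov functions, whose degree cannot be bounded in terms of the dimension and the degree of the field~\cite{AhP}.
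Ladders resemble the nested ranking functions used for linear loops~\cite{LH}, with logarithmic derivatives in place of differences.

The closest work is that of Aschenbrenner, van den Dries and van der Hoeven.
They prove that the solvability of algebraic differential equations and inequalities in Hardy fields is decidable, and that it depends semialgebraically on real parameters~\cite[Corollaries 3 and 4]{ADH2}.
The test in Theorem~\ref{thm:dec} is theirs.
Our contribution is to show what a negative answer to this test provides: a finite certificate, in a fixed normal form, that constrains all solutions in each region, oscillating or not.
The inequality in a ladder mirrors their axiom~\eqref{eq:preH}, and the ultrafilter argument is the usual compactness of the real spectrum.
The link between the rank of a Hardy field and iterated exponentials goes back to Rosenlicht~\cite{Ros2}.
Cano, Moussu and Rolin~\cite{CMR} study the valuations defined by non-oscillating integral curves.

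It is classical that forward complete solutions of triangular polynomial systems lie in Hardy fields~\cite{Ros1}.
For such systems, the bare decidability of properties like station keeping is therefore close to a direct consequence of~\cite{ADH2}.
The chains, the certificates and the time bounds are what Section~\ref{sec:cascade} adds.
Planar topology was used to decide reachability for piecewise constant fields by Maler and Pnueli~\cite{MP}, and decompositions adapted to a definable planar field appear in the work of Dolich and Speissegger~\cite{DS}.
For general polynomial initial value problems, blow-up is undecidable~\cite{GBC}.

\section{Discussion and Conclusion}

The reachability proof of~\cite{MGGP} has two steps.
The first finds regions with progress functions, and the second shows that solutions do not cycle among them.
We have shown that, for semialgebraic systems with rational data, the first step can be automated completely.
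It either produces regions with Darboux ladders, or establishes that a non-oscillating solution avoids the target, in which case the control law fails somewhere on $S$.
The second step is automatic for switched cascades and for planar systems without rest points on simply connected open sets.
By Remark~\ref{rk:undec}, it cannot be automated in general.

Our results concern all initial states in $S$.
To prove reachability from a smaller initial set, one must still supply an invariant that separates it from the trapped solutions.
We also make no claim of efficiency, since the procedure calls the decision method for $T_H$ and then enumerates candidates.
Its output, however, is checked by real arithmetic and Lemma~\ref{lem:sound} alone, so a theorem prover need know nothing about Hardy fields.
Two natural next questions are whether the bound in Remark~\ref{rk:degree} is elementary, and whether the rings $\cO_i$ can guide a practical search for ladders.

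\end{document}
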